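# Polynomial couplings and the scope of generalized conjugation in non-smooth non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason, Mazurenko, and Valkonen wrote the Potts functional as the supremum of a polynomial over unconstrained dual variables and applied a primal–dual method to the resulting saddle-point problem. We determine how far this device reaches. A function on $\mathbb R^n$ has such a representation if and only if it is lower semicontinuous and semialgebraic, and two dual variables are enough. With $n+5$ dual variables, the polynomial can be chosen to have no spurious dual critical points and to generate the whole proximal subdifferential; $n$ variables can be necessary for this. With further variables, the primal–dual method converges locally linearly at every strong local minimizer. Finally, a topological obstruction shows that the coupling cannot in general be concave in the dual variable, not even for the absolute value. We characterize the finitely-valued functions for which it can.

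## 1 Introduction

We study non-smooth non-convex problems $\min_x G(x)+F(x)$, where $G$ is convex and $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, through representations
$$F(x)=\sup_{y\in\mathbb R^m}K(x,y)\qquad(x\in\mathbb R^n).\tag{1.1}$$
A polynomial $K$ satisfying (1.1) will be called a *coupling for $F$*. In the terminology of Clason, Mazurenko, and Valkonen [4], $F$ is then the $K$-preconjugate of $F^*\equiv0$, and their generalized primal–dual proximal splitting takes the following form.

> **Algorithm 1.1** (GPDPS [4] with $F^*\equiv0$). For step lengths $\tau,\sigma>0$ and $\omega\ge0$, repeat
> $$\begin{aligned}x^{i+1}&:=\operatorname{prox}_{\tau G}\big(x^i-\tau K_x(x^i,y^i)\big),\\ \bar x^{i+1}&:=x^{i+1}+\omega(x^{i+1}-x^i),\\ y^{i+1}&:=y^i+\sigma K_y(\bar x^{i+1},y^i).\end{aligned}$$

In [4], couplings for the Potts functionals are found by hand, and the approach is said to apply to some non-convex non-smooth problems. We ask to which ones.

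Since the algorithm looks for critical points, the identity (1.1) alone is not enough. Writing $\partial_PF$ for the proximal subdifferential, we call a coupling *faithful* if, for every $x$,
$$K_y(x,y)=0\ \Longrightarrow\ K(x,y)=F(x),\qquad\text{and}\qquad\{K_x(x,y):K_y(x,y)=0\}=\partial_PF(x).\tag{1.2}$$
For a faithful coupling and any linear operator $\Lambda$, the critical points of $G(x)+K(\Lambda x,y)$ project exactly onto the solutions of $0\in\partial G(x)+\Lambda^*\partial_PF(\Lambda x)$.

Our results are the following.

(i) *Existence.* $F$ has a coupling if and only if it is lower semicontinuous and semialgebraic. It then has a coupling with $m=2$ and a faithful one with $m=n+5$. The first number is optimal, and the second is optimal up to the additive constant; see Theorem 5.1 and Proposition 5.2.

(ii) *Convergence.* There is a faithful coupling, depending only on $F$, for which Algorithm 1.1 converges locally linearly at every strong local minimizer of $G+F$, for every convex $G\in C^2$; see Theorem 6.2. Neither prox-regularity nor strict complementarity is assumed.

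(iii) *Concavity.* If $K(x,\cdot)$ is concave for all $x$, or has no suboptimal critical points even at infinity, then $\{F=q\}$ is Zariski constructible for every polynomial $q$; see Theorem 7.2. This excludes the $\ell^1$ norm, although $\ell^0$ has such a coupling. For lower semicontinuous functions with finitely many real values, the condition is also sufficient; see Theorem 7.3.

(These are statements about existence. We do not estimate the degree of $K$, and the convergence is local in both variables.)

**Related literature.** If an arbitrary convex $F^*(y)$ may be subtracted in (1.1), quadratic couplings already represent all lower semicontinuous functions with a quadratic minorant [17, Chapter 11]. However, $F^*$ is then as complicated as $F$. Maxima of smooth functions over compact index sets are the lower-$C^k$ functions [17, Chapter 10], which are locally Lipschitz. A discontinuous coupling for $\ell^0$ is studied in [3].

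The closest result known to us is due to Bolte, Le, Pauwels, and Vaiter [2, Theorem 2.12]: every semialgebraic function is the value function of a polynomial *bilevel* program. Their construction uses two different objectives and a number of variables that grows with the description of the function, and it does not address critical points. Constrained polynomial liftings and polynomial argmin representations appear in [10] and [9]. For liftings in which the new variables are minimized, Levin, Kileel, and Boumal [11, Theorem 2.4] proved a negative result: a smooth parametrization of a set creates spurious critical points for some linear cost wherever the tangent cone is not a linear space. Applied to indicator functions, (i) shows that maximized variables avoid this obstruction.

We use several known ideas. The correction by a Newton step in Section 4 follows Fletcher's exact penalty [8], and the elimination of inequalities by one variable goes back to Motzkin [12] and Pecker [15]. Section 7 rests on a theorem of Parusiński and Szafraniec [13, 14] and on the discriminant of Coste and Kurdyka [5]. The second condition in (1.2) is modeled on the generating families of symplectic geometry.

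**Organization.** Section 2 gives two examples, and Section 3 collects notation and tools. Section 4 constructs a polynomial retraction onto an arbitrary semialgebraic set. From it we obtain (i) in Section 5 and (ii) in Section 6. Section 7 treats concavity. Appendix A contains two algebraic lemmas, and Appendix B the construction of concave couplings.

## 2 Examples

### 2.1 The $\ell^0$ function

Let $|x|_0=1$ for $x\in\mathbb R\setminus\{0\}$ and $|0|_0=0$. The coupling of [4] is $K(x,y)=\rho(xy)$ with $\rho(t)=2t-t^2$, so that
$$K_y=2x(1-xy),\qquad K_x=2y(1-xy).$$
For $x\ne0$, the only dual critical point is $y=1/x$, where $K=1$ and $K_x=0$. For $x=0$, every $y$ is critical, and $K_x=2y$ runs through $\mathbb R=\partial_P|\cdot|_0(0)$. Hence $K$ is faithful.

This is not automatic. The polynomial $\rho(x^2y)$ is also a coupling for $|x|_0$, but its $x$-derivative vanishes at $x=0$. With it, the minimizer $x=0$ of $\frac12(x-1)^2+|x|_0$ does not come from any critical point.

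### 2.2 The absolute value

To remove unwanted critical points we use
$$\varphi(a,b):=a^2+(a^2b-a-1)^2,$$
a variant of a well-known polynomial with two minima and no saddle point; cf. [7]. Clearly $\varphi>0$, and letting $a\to0$ along $b=(a+1)/a^2$ gives $\inf\varphi=0$. Moreover, $\nabla\varphi$ never vanishes. Indeed, $\varphi_a=2$ if $a=0$. If $a\ne0$ and $\varphi_b=0$, then $a^2b-a-1=0$ and $\varphi_a=2a\neq0$.

**Lemma 2.1.** *Let $P(x,\eta)$ be a coupling for $F$, and let $Q(x,\eta)\ge0$ be a polynomial such that $P(x,\eta)=F(x)$ wherever $Q(x,\eta)=0$. Then*
$$K(x,y):=P(x,\eta)-Q(x,\eta)\varphi(a,b),\qquad y=(\eta,a,b),$$
*is a coupling for $F$, and $K_y=0$ if and only if $Q=0$. At such points, $K=F(x)$ and $K_x=P_x$.*

*Proof.* Since $\inf\varphi=0$, we have $\sup_{a,b}K=P$. If $K_y=0$, then $Q\nabla\varphi=0$, so $Q=0$. Conversely, if $Q=0$, then $K=F(x)$ is the maximum of $K(x,\cdot)$, so $K_y=0$. At such a point also $Q_x=0$, because $Q\ge0$. ∎

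For $F(x)=|x|$ on $\mathbb R$, write $R^2=\eta_1^2+\eta_2^2$ and take
$$P=\tfrac12x\eta_1(3-R^2)-(1+x^2)(1-R^2)^2,\qquad Q=(1-R^2)^2+x^2\eta_2^2+(x\eta_1-\eta_3^2)^2.$$
Since $\frac12R|3-R^2|$ is at most $1$ for $0\le R\le2$ and at most $(1-R^2)^2$ for $R\ge2$, we have $P\le|x|$. The zeros of $Q$ have $\eta_1=\operatorname{sgn}x$ if $x\ne0$, and arbitrary $\eta_1\in[-1,1]$ if $x=0$. At these zeros, $P=|x|$ and $P_x=\eta_1$. Thus Lemma 2.1 yields a faithful coupling.

The general construction has the same three ingredients: an approximate projection (here multiplication by $\frac12(3-R^2)$, which retracts onto the unit circle up to second order), a penalty absorbing its error, and Lemma 2.1.

## 3 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $\nabla g$ for the Jacobian of a map $g$. Near a given point, $f=O(h)$ means that $|f|\le Ch$ on some neighborhood. Positive constants $c,C$ may change from line to line.

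A vector $v$ belongs to $\partial_PF(z)$ if $F(z)<\infty$ and, for some $r>0$,
$$F(x)\ge F(z)+\langle v,x-z\rangle-r|x-z|^2\qquad(|x-z|\le1/r).$$
If $K$ is a coupling and $K(x,y)=F(x)$, then $K(\cdot,y)$ is a smooth minorant of $F$ touching it at $x$, so $K_x(x,y)\in\partial_PF(x)$. The first condition in (1.2) therefore implies the inclusion "$\subset$" in the second.

A function is *semialgebraic* if its epigraph is. Algebraic sets are always real, and a set is *Zariski constructible* if it is a finite union of differences of algebraic sets. We use the Tarski–Seidenberg theorem without comment, together with the following facts from [1, Chapters 2 and 3].

* **(S1)** A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension. Decreasing chains of algebraic sets stabilize.
* **(S2)** The discontinuities of a semialgebraic function on a set of dimension $d$ form a set of dimension less than $d$.
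* **(S3)** If $W\subset\mathbb R^N$ is irreducible of dimension $d$, there are $N-d$ polynomials vanishing on $W$ whose gradients are independent at some point of $W$.
* **(S4)** A real-valued semialgebraic function of one variable grows at most polynomially at infinity.

The next lemma turns local estimates into global ones.

**Lemma 3.1.** *Let $X\subset\mathbb R^N$ be closed and semialgebraic, and let $f:X\to\mathbb R\cup\{-\infty\}$ and $H:X\to[0,\infty)$ be semialgebraic. Suppose that every point of $X$ has a neighborhood on which $f\le CH$ for some $C$. Then $f\le MH$ on $X$ for some polynomial $M\ge1$.*

*Proof.* Extend $\max\{f,0\}/H$ by zero to $\{H=0\}$. This function is semialgebraic and bounded on bounded sets. Applying (S4) to its supremum over balls bounds it by $M=C(1+|\cdot|^2)^k$. On $\{H=0\}$ we have $f\le0$ by assumption. ∎

If $f$ is upper semicontinuous and $H$ is continuous, the hypothesis only needs to be checked at the zeros of $H$.

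## 4 An abstract retraction result

We now show that, after adding two variables, any semialgebraic set admits a polynomial retraction that is exact to second order. In the applications, $r$ will be the constant in a proximal subgradient inequality. Part (iii) is only needed for the convergence rate.

**Theorem 4.1.** *Let $S^0\subset S\subset\mathbb R^N$ be semialgebraic with $S\neq\emptyset$, let $r:S\to\mathbb R$ be semialgebraic, and let $\ell$ be a linear map on $\mathbb R^N$. Then there exist polynomials $H_0\ge H\ge0$ in $\zeta=(\xi,u,w)\in\mathbb R^N\times\mathbb R\times\mathbb R$ and a polynomial map $\pi:\mathbb R^{N+2}\to\mathbb R^N$ with the following properties.*

*(i) Under $\zeta\mapsto\xi$, the sets $\{H=0\}$ and $\{H_0=0\}$ project onto $S$ and $S^0$, respectively. On $\{H=0\}$ we have $\pi(\zeta)=\xi$.*

*(ii) Near every zero $\zeta_0$ of $H$, there is a map $s$ with values in $S$, and in $S^0$ if $\xi_0\in S^0$, such that $r\circ s$ is bounded and*
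$$|s(\zeta)-\xi|^2=O(H(\zeta)),\qquad|s(\zeta)-\pi(\zeta)|=O(H(\zeta)).$$

*(iii) Above every $\xi_0\in S^0$ lies a zero $\zeta_0$ of $H_0$ near which*
$$\operatorname{dist}(\zeta,\mathcal M)^2=O\big(H(\zeta)+|\ell\xi-\ell\xi_0|^2\big),\qquad\text{where }\mathcal M:=\{H_0=0,\ \ell\xi=\ell\xi_0\}.$$

*Proof.* The argument has three steps.

**Step 1 (construction).** By Lemma A.1, $S$ is a finite disjoint union of manifolds
$$S_j=\{g_j=0,\ e_{j1}>0,\dots,e_{jl_j}>0\},$$
each contained in $S^0$ or disjoint from it. On $S_j$, the Jacobian $\nabla g_j$ has full row rank, $r$ is continuous, and $\ell$ has constant rank. By Lemma A.2, there is a polynomial $E_j(\xi,u)$ that has a simple real root $u$ if all $e_{ji}(\xi)>0$, and no real root otherwise. Define
$$h_j:=|g_j|^2+E_j^2,\qquad k_j:=\prod_{i\ne j}h_i,$$
$$\Delta_j:=\det(\nabla g_j\nabla g_j^T),\qquad\nu_j:=\nabla g_j^T\operatorname{adj}(\nabla g_j\nabla g_j^T)\,g_j.$$
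If $g_j$ has no components, we take $\Delta_j=1$ and $\nu_j=0$. The zero set of $h_j$ projects onto $S_j$, so these zero sets are pairwise disjoint. Hence $D:=\sum_jk_j\Delta_j$ equals $k_j\Delta_j>0$ on $\{h_j=0\}$. Set
$$H:=\prod_jh_j+(wD-1)^2,\qquad H_0:=H+\prod_{j:\,S_j\subset S^0}h_j,\qquad\pi:=\xi-w\sum_jk_j\nu_j.$$
Then $H=0$ exactly when some $h_j=0$ and $w=1/D$. In that case $\nu_j=0$ and $k_i=0$ for $i\neq j$. This proves (i).

**Step 2 (estimation of $\pi$).** Let $\zeta_0$ be a zero of $H$ with $\xi_0\in S_j$. Near $\zeta_0$, the factor $k_j$ is bounded away from zero. Consequently,
$$h_j=O(H),\qquad k_i=O(H)\quad(i\ne j),\qquad wk_j\Delta_j=1+O(\sqrt H).\tag{4.1}$$
Let $s$ be the point of the manifold $S_j$ nearest to $\xi$. It is well defined and continuous near $\xi_0$, so $r\circ s$ is bounded. The vector $\xi-s$ lies in the row space of $\nabla g_j(s)$, and
$$g_j(\xi)=\nabla g_j(s)(\xi-s)+O(|\xi-s|^2).$$
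It follows first that $|\xi-s|=O(|g_j(\xi)|)=O(\sqrt H)$. Applying the pseudoinverse $\nabla g_j(\xi)^+=\nabla g_j(s)^++O(|\xi-s|)$ then gives
$$\nu_j/\Delta_j=\nabla g_j(\xi)^+g_j(\xi)=\xi-s+O(H).$$
Together with (4.1), this yields
$$\pi=\xi-\big(1+O(\sqrt H)\big)\big(\xi-s+O(H)\big)+O(H)=s+O(H),$$
which proves (ii).

**Step 3 (error bound).** Let $\xi_0\in S_j\subset S^0$. Take a simple root $u_0$ of $E_j(\xi_0,\cdot)$ and put $w_0=1/D(\xi_0,u_0)$. The Jacobian of $\Gamma:=(g_j,E_j,wD-1)$ at $\zeta_0$ is block triangular with surjective diagonal blocks $\nabla g_j$, $\partial_uE_j$, and $D$. Near $\zeta_0$, the set $Z:=\{\Gamma=0\}$ is therefore a manifold. It is contained in $\{H_0=0\}$ and projects diffeomorphically onto a neighborhood of $\xi_0$ in $S_j$.

The point $\zeta'\in Z$ nearest to $\zeta$ satisfies $|\zeta-\zeta'|=O(|\Gamma(\zeta)|)=O(\sqrt{H(\zeta)})$. Since $\zeta'\mapsto\ell\xi'$ has constant rank on $Z$, the rank theorem gives $\operatorname{dist}(\zeta',\mathcal M)=O(|\ell\xi'-\ell\xi_0|)$. The triangle inequality now yields (iii). ∎

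## 5 Existence of faithful couplings

We apply Theorem 4.1 to the set of triples consisting of a point, a subgradient, and a value. The point is the primal variable itself, which keeps the number of dual variables small.

**Theorem 5.1** (characterization). *For $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the following are equivalent:*

*(a) $F$ is lower semicontinuous and semialgebraic;*

*(b) $F$ has a coupling;*

*(c) $F$ has a coupling with $m=2$;*

*(d) $F$ has a faithful coupling with $m=n+5$.*

*Proof.* Both (c) and (d) imply (b). A partial supremum of a polynomial is lower semicontinuous and semialgebraic, so (b) implies (a). Assume now (a).

**Step 1 (two variables).** There is a polynomial $h(x,t,u)\ge0$ whose zero set projects onto $\{(x,t):t<F(x)\}$. This is Motzkin's theorem [12]; one can take the product $\prod_jh_j$ from the proof of Theorem 4.1. The function $t-F(x)$ is upper semicontinuous, and it is negative near every zero of $h$. By Lemma 3.1, $t-Mh\le F(x)$ for some polynomial $M$. For fixed $x$, the polynomial $t-Mh$ takes every value below $F(x)$. This proves (c).

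**Step 2 (a polynomial minorant).** Let
$$S^0:=\{(z,v,F(z)):v\in\partial_PF(z)\},\qquad S:=S^0\cup\{(z,0,t):t<F(z)\}.$$
By lower semicontinuity, every $(z,v,t)\in S$ satisfies
$$F(x)\ge t+\langle v,x-z\rangle-r|x-z|^2\qquad(|x-z|\le1/r)\tag{5.1}$$
for some $r>0$, and then for all larger $r$. One plus the infimum of the admissible $r$ defines a semialgebraic function $r$ on $S$ for which (5.1) holds.

Apply Theorem 4.1 with $\ell=0$. Write $\zeta=(x,v,t,u,w)$ and $\pi=(\pi_z,\pi_v,\pi_t)$, and set
$$P_0(\zeta):=\pi_t+\langle\pi_v,x-\pi_z\rangle.$$
Near a zero of $H$, let $s=(s_z,s_v,s_t)$ be given by Theorem 4.1 (ii). Then
$$P_0=s_t+\langle s_v,x-s_z\rangle+O(H),\qquad|x-s_z|^2=O(H).\tag{5.2}$$
Since $r\circ s$ is bounded, (5.1) at the point $s$ gives $P_0-F(x)\le CH$ on a possibly smaller neighborhood. By Lemma 3.1, there is a polynomial $M$ such that
$$P:=P_0-MH\le F(x)\quad\text{everywhere.}$$
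On $\{H=0\}$ we have $P=t$. Hence $P$ is a coupling for $F$ with the $n+3$ dual variables $(v,t,u,w)$, and $P=F(x)$ on $\{H_0=0\}$.

**Step 3 (computation of $P_x$).** Let $\zeta_0$ be a zero of $H_0$, with $\xi_0=(x_0,v_0,t_0)$. We vary only $x$ and put $\delta=|x-x_0|$. Since $H\ge0$ vanishes at $\zeta_0$, we have $H=O(\delta^2)$, and hence $|s-\xi_0|=O(\delta)$. As $s\in S^0$, inequality (5.1) at $\xi_0$ gives
$$s_t=F(s_z)\ge t_0+\langle v_0,s_z-x_0\rangle-C\delta^2.$$
Moreover, $\langle s_v,x-s_z\rangle=\langle v_0,x-s_z\rangle+O(\delta^2)$. Inserting both into (5.2), we find
$$P\ge t_0+\langle v_0,x-x_0\rangle-C\delta^2,$$
with equality at $x=x_0$. Thus $P_x(\zeta_0)=v_0$.

Every pair $(x_0,v_0)$ with $v_0\in\partial_PF(x_0)$ arises from a zero of $H_0$. Lemma 2.1 with $Q=H_0$ therefore yields (d). ∎

**Proposition 5.2.** *The indicator function of $[0,\infty)^2$ has no coupling with $m=1$. Every faithful coupling for $F(x)=\sum_{i=1}^n|x_i|_0$ has $m\ge n$.*

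*Proof.* Suppose that $c(x)y^k$, with $c\not\equiv0$, is the leading term in $y$ of a coupling for the indicator function. Then $k\ge1$. Where $c(x)\ne0$, the supremum is finite exactly when $k$ is even and $c(x)<0$. Hence $k$ is even, $c\le0$ on the quadrant, and $c\ge0$ outside it. So $c$ changes sign across the axis $x_2=0$ at generic points with $x_1>0$, but not at those with $x_1<0$. The multiplicity of the factor $x_2$ in $c$ is then both odd and even, a contradiction.

For the second claim, $\partial_PF(0)=\mathbb R^n$. The polynomial map $K_x(0,\cdot):\mathbb R^m\to\mathbb R^n$ must therefore be surjective. ∎

**Remark 5.3.** For the Potts functionals with exponent $p\in(1,\infty)$, Section 2.2 of [4] calls for a coupling $\rho_p$ with two dual variables but does not construct one. Its existence is a special case of Theorem 5.1 (c).

## 6 Convergence estimates

In this section, $G:\mathbb R^n\to\mathbb R$ is convex and $C^2$, and $L(x,y):=G(x)+K(x,y)$. A point $\hat x$ with $F(\hat x)<\infty$ is a *strong local minimizer* of $G+F$ if, for some $\gamma>0$,
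$$(G+F)(x)\ge(G+F)(\hat x)+\gamma|x-\hat x|^2\qquad\text{near }\hat x.\tag{6.1}$$
Any faithful coupling lifts $\hat x$ to a critical point of $L$. To make this a saddle point, we let the dual variable also carry a Hessian.

**Theorem 6.1** (saddle points). *Every lower semicontinuous semialgebraic $F$ has a faithful coupling $K$ with the following property. For every $G$ and every strong local minimizer $\hat x$ of $G+F$, the set $Y:=\{y:\nabla L(\hat x,y)=0\}$ contains a point $\hat y$ such that $L_{xx}(\hat x,\hat y)$ is positive definite and*
$$\operatorname{dist}(y,Y)^2\le C\big(F(\hat x)-K(\hat x,y)+|L_x(\hat x,y)|^2\big)\qquad\text{near }\hat y.\tag{6.2}$$

*Proof.* **Step 1 (the coupling).** Lemma 3.1 with $f=-F$ and $H=1$ gives $F\ge-C(1+|x|^2)^k$ for some integer $k\ge2$. For $\xi=(z,v,t,A,\beta)$, where $A$ is a symmetric matrix, let
$$q_\xi(x):=t+\langle v,x-z\rangle+\tfrac12\langle A(x-z),x-z\rangle-\beta|x-z|^{2k}.$$
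Put $S:=\{\xi:q_\xi\le F\}$ and $S^0:=\{\xi\in S:t=F(z)\}$. If the quadratic part of $q_\xi$ lies below $F$ near $z$, then $\xi\in S$ for all large $\beta$, by the choice of $k$. In particular, every $(z,t)$ with $t<F(z)$ occurs in $S$, and every $(z,v)$ with $v\in\partial_PF(z)$ occurs in $S^0$.

Apply Theorem 4.1 with $r=0$ and $\ell\xi=(z,v)$. Near a zero of $H$, and locally uniformly in $x$,
$$q_{\pi(\zeta)}(x)-F(x)\le q_{\pi(\zeta)}(x)-q_{s(\zeta)}(x)\le CH(\zeta).$$
By Lemma 3.1, $P:=q_{\pi(\zeta)}(x)-M(x,\zeta)H(\zeta)\le F(x)$ for some polynomial $M$. Since $P=q_\xi(x)$ on $\{H=0\}$, the polynomial $P$ is a coupling for $F$. Set
$$K(x,y):=P(x,\zeta)-\big(H_0(\zeta)+|x-z|^2\big)\varphi(a,b),\qquad y=(\zeta,a,b).$$
By Lemma 2.1, $K_y=0$ exactly when $H_0(\zeta)=0$ and $x=z$. In that case $K=F(x)$ and $K_x=v$. Thus $K$ is faithful.

**Step 2 (choice of $\hat y$).** Let $\hat v:=-\nabla G(\hat x)$ and $\hat A:=\gamma I-\nabla^2G(\hat x)$. By (6.1) and Taylor's theorem, $\hat\xi:=(\hat x,\hat v,F(\hat x),\hat A,\hat\beta)$ lies in $S^0$ for large $\hat\beta$. Let $\hat\zeta$ and $\mathcal M$ be given by Theorem 4.1 (iii) for $\hat\xi$. By Step 1, $Y=\mathcal M\times\mathbb R^2$. Choose $(\hat a,\hat b)$ with $\varphi(\hat a,\hat b)<\gamma/2$, and put $\hat y:=(\hat\zeta,\hat a,\hat b)$. Then
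$$K(x,\hat y)=q_{\hat\xi}(x)-\varphi(\hat a,\hat b)|x-\hat x|^2.$$
Hence $L_{xx}(\hat x,\hat y)=(\gamma-2\varphi(\hat a,\hat b))I$ is positive definite.

**Step 3 (proof of (6.2)).** Near $\hat y$, the factor $\varphi$ is bounded away from zero, so
$$F(\hat x)-K(\hat x,y)\ge c\big(H(\zeta)+|z-\hat x|^2\big).$$
Furthermore, $\pi(\zeta)=\xi+O(\sqrt H)$, whence
$$L_x(\hat x,y)=v-\hat v+O\big(\sqrt H+|z-\hat x|\big).$$
The right-hand side of (6.2) therefore controls $H+|z-\hat x|^2+|v-\hat v|^2$. The claim follows from Theorem 4.1 (iii). ∎

Conversely, every critical point of $L$ with positive definite $L_{xx}$ projects to a strong local minimizer, since $G+F\ge L(\cdot,\hat y)$ with equality at $\hat x$.

The dual solution is not isolated, so the linear convergence theorem of [4, Section 6] does not apply. We use (6.2) instead. The passage from quadratic growth to a gradient inequality is as in [16], and the Lyapunov function is of the two-time-scale type used in [18].

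**Theorem 6.2** (linear convergence). *Let $K$, $\hat x$, and $\hat y$ be as in Theorem 6.1, and let $\omega\ge0$. For every sufficiently small $\tau>0$ there is $\sigma_0>0$ such that the following holds for each $\sigma\in(0,\sigma_0]$. If $(x^0,y^0)$ is close enough to $(\hat x,\hat y)$, the iterates of Algorithm 1.1 converge R-linearly to $(\hat x,y^*)$ for some $y^*\in Y$.*

*Proof.* **Step 1 (the dual gap).** By the implicit function theorem, $L_x(x(y),y)=0$ defines a $C^1$ map near $\hat y$ with $x(\hat y)=\hat x$. Let
$$\Phi(y):=L(\hat x,\hat y)-L(x(y),y)=\big[F(\hat x)-K(\hat x,y)\big]+\big[L(\hat x,y)-L(x(y),y)\big].$$
Then $\nabla\Phi(y)=-K_y(x(y),y)$, so $\Phi$ is $C^2$. By local strong convexity, the second bracket is at least $c|\hat x-x(y)|^2$, and hence at least $c|L_x(\hat x,y)|^2$. Thus (6.2) gives $\Phi(y)\ge c\operatorname{dist}(y,Y)^2$.

For $y\in Y$ near $\hat y$ we have $x(y)=\hat x$, $\Phi(y)=0$, and $\nabla\Phi(y)=0$. For general $y$ near $\hat y$, let $p$ be a nearest point of $Y$. Taylor expansion at $p$ shows that
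$$\langle\nabla\Phi(y),y-p\rangle=2\Phi(y)+o(|y-p|^2)\ge\Phi(y)\qquad(y\to\hat y).$$
Together with $|y-p|^2\le C\Phi(y)$ and $|\nabla\Phi(y)|\le C|y-p|$, this yields
$$c\,\Phi\le|\nabla\Phi|^2\le C\,\Phi\qquad\text{near }\hat y.\tag{6.3}$$

**Step 2 (one iteration).** The map $T(x,y):=\operatorname{prox}_{\tau G}(x-\tau K_x(x,y))$ is $C^1$ and satisfies $T(x(y),y)=x(y)$. At $(\hat x,\hat y)$,
$$T_x=(I+\tau\nabla^2G)^{-1}(I-\tau K_{xx})=I-\tau L_{xx}+O(\tau^2).$$
Fix $\tau$ small enough that this matrix has norm less than one. Then $\|T_x\|\le\kappa<1$ near $(\hat x,\hat y)$.

Assume that $\sigma\le1$ and that $(x^i,y^i)$ lies in a sufficiently small neighborhood $\mathcal U$ of $(\hat x,\hat y)$. Neither $\mathcal U$ nor the constants $C$ below depend on $\sigma$. Put $d_i:=|x^i-x(y^i)|$ and $g_i:=\nabla\Phi(y^i)$. Then
$$|x^{i+1}-x(y^i)|\le\kappa d_i,\qquad|\bar x^{i+1}-x(y^i)|\le(1+2\omega)d_i.$$
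Hence $y^{i+1}-y^i=-\sigma(g_i+\varepsilon_i)$ with $|\varepsilon_i|\le Cd_i$. If $1/\sigma$ exceeds the local Lipschitz constant of $\nabla\Phi$, the descent lemma gives
$$\Phi(y^{i+1})\le\Phi(y^i)-\sigma\langle g_i,g_i+\varepsilon_i\rangle+\tfrac\sigma2|g_i+\varepsilon_i|^2=\Phi(y^i)-\tfrac\sigma2|g_i|^2+\tfrac\sigma2|\varepsilon_i|^2.$$
Moreover, $d_{i+1}\le\kappa d_i+C\sigma(|g_i|+d_i)$, so Young's inequality gives
$$d_{i+1}^2\le\kappa d_i^2+C\sigma^2(|g_i|^2+d_i^2).$$
For $V_i:=\Phi(y^i)+d_i^2$ we obtain
$$V_{i+1}\le\Phi(y^i)-\big(\tfrac\sigma2-C\sigma^2\big)|g_i|^2+(\kappa+C\sigma)d_i^2.$$
By (6.3), for each sufficiently small $\sigma$ there is $\theta\in(0,1)$ with $V_{i+1}\le\theta V_i$.

**Step 3 (localization).** By (6.3), we also have $|x^{i+1}-x^i|+|y^{i+1}-y^i|\le C\sqrt{V_i}$. As long as the iterates remain in $\mathcal U$, the total distance they travel is therefore at most $C\sqrt{V_0}/(1-\sqrt\theta)$. Since $V_0\to0$ as $(x^0,y^0)\to(\hat x,\hat y)$, induction shows that they never leave $\mathcal U$ if started close enough. They thus converge R-linearly to some $(x^*,y^*)$ with $\Phi(y^*)=0$ and $x^*=x(y^*)$. By Step 1, $y^*\in Y$ and $x^*=\hat x$. ∎

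For denoising problems, the growth condition (6.1) holds generically.

**Corollary 6.3.** *Let $F$ be proper, lower semicontinuous, and semialgebraic, and let $G(x)=\frac1{2\alpha}|x-f|^2$ with $\alpha>0$. For almost every $f\in\mathbb R^n$, Theorem 6.2 applies at every local minimizer of $G+F$.*

*Proof.* By [6, Corollary 4.3], for almost every linear perturbation of a proper lower semicontinuous semialgebraic function, all local minimizers are strong. Apply this to $F+\frac1{2\alpha}|\cdot|^2$. ∎

## 7 Concave couplings

The coupling $\rho(xy)$ is concave in $y$. The couplings constructed above are not, and Lemma 2.1 only moves the unwanted critical points to infinity. We now show that this cannot be avoided.

Call a coupling *unimodal* if $\{y:K(x,y)>t\}$ is contractible whenever $t<F(x)$. Couplings that are concave or quasiconcave in $y$ are unimodal. So are those without suboptimal asymptotic critical points, by the usual deformation argument.

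**Lemma 7.1.** *Let $K$ be a coupling for $F$. Suppose that for no $x$ is there a sequence with $K_y(x,y_k)\to0$ along which $K(x,y_k)$ converges to a real number less than $F(x)$. Then $K$ is unimodal.*

*Proof.* Let $f:=K(x,\cdot)$ and $t<t'<F(x)$. For every $a<t'$, the norm $|\nabla f|$ is bounded away from zero on $\{a\le f\le t'\}$. The flow of $\nabla f/|\nabla f|^2$ therefore carries each $y$ with $f(y)<t'$ to the level $t'$ in time $t'-f(y)$. This defines a deformation retraction of both $\mathbb R^m$ and $\{f>t\}$ onto $\{f\ge t'\}$. ∎

We use the following theorem of Parusiński and Szafraniec [13, 14]. *If $X$ is a real algebraic set and $\Pi:X\to\mathbb R^N$ is a polynomial map, there are polynomials $p_1,\dots,p_s$ such that the Euler characteristic of $\Pi^{-1}(z)$ equals $\sum_i\operatorname{sgn}p_i(z)$ for all $z\in\mathbb R^N$.*

**Theorem 7.2** (rigidity). *If $F$ has a unimodal coupling, then $\{x:F(x)=q(x)\}$ is Zariski constructible for every polynomial $q$. In particular, if $F=q$ on a nonempty open set, then $F=q$ outside a proper algebraic subset of $\mathbb R^n$.*

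*Proof.* Let $X:=\{(x,t,y,u):u^2(K(x,y)-t)=1\}$. Its fiber over $(x,t)$ consists of two copies of $\{K(x,\cdot)>t\}$. Hence there are polynomials $p_i$ with
$$\sum_i\operatorname{sgn}p_i(x,t)=\begin{cases}2&\text{if }t<F(x),\\0&\text{if }t\ge F(x).\end{cases}\tag{7.1}$$

Let $W\subset\mathbb R^n$ be an irreducible algebraic set. Let $\Delta$ be the product of those $p_i$ that do not vanish identically on $W\times\mathbb R$, and let $s$ be their number. By irreducibility, $\Delta$ does not vanish identically on $W\times\mathbb R$. At a point of $W\times\mathbb R$ where $\Delta\ne0$, (7.1) shows that the number of negative factors is $s/2-1$ if $t<F(x)$, and $s/2$ otherwise. The sign of $\Delta$ therefore distinguishes these two cases.

Expand $\Delta(x,q(x)+\theta)=\sum_j\delta_j(x)\theta^j$, and let $k$ be the smallest index for which $\delta_k$ does not vanish identically on $W$. For $x\in W$ with $\delta_k(x)\ne0$, the polynomial $\Delta(x,\cdot)$ changes sign at $q(x)$ if and only if $k$ is odd. By the previous paragraph, it changes sign there if and only if $F(x)=q(x)$.

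Thus $W\setminus\{\delta_k=0\}$ is either contained in $\{F=q\}$ or disjoint from it. Noetherian induction gives the first claim, and $W=\mathbb R^n$ gives the second. ∎

Consequently, none of the functions
$$|x|,\qquad\max\{x,0\},\qquad\min\{x^2,1\},\qquad\chi_{(0,\infty)}(x)$$
has a coupling that is concave in $y$, whatever the degree and the number of dual variables. By Lemma 7.1, each of their faithful couplings has a suboptimal critical point at infinity for some $x$. For the step function $\chi_{(0,\infty)}$, this explains why the concave representation in [4] needs a nonzero $F^*$.

For counting functionals such as $\ell^0$, the Potts functionals, and the matrix rank, the obstruction is the only one.

**Theorem 7.3.** *Let $F:\mathbb R^n\to\mathbb R$ take finitely many values. The following are equivalent:*

*(a) $F$ has a unimodal coupling;*

*(b) $F$ is lower semicontinuous and its level sets are Zariski constructible;*

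*(c) for some constant $c_0$ and polynomials $A_j,B_j\ge0$, $F$ has the coupling*
$$K(x,y)=c_0+\sum_{j=1}^m\big(2A_j(x)y_j-A_j(x)B_j(x)y_j^2\big).$$

*Proof.* The coupling in (c) is concave in $y$, so (c) implies (a). Theorems 5.1 and 7.2 show that (a) implies (b). The remaining implication is proved in Appendix B. ∎

Where $B_j\neq0$, the $j$th summand equals $(A_j/B_j)\,\rho(B_jy_j)$. In this sense the single function $\rho$ of [4] generates the whole class.

## 8 Conclusion

Generalized conjugation of the zero function with a polynomial coupling reaches exactly the lower semicontinuous semialgebraic functions. It can be done without creating or losing proximal critical points, and so that the primal–dual method converges locally linearly at all strong local minimizers. The concavity of the Potts coupling, by contrast, is exceptional. It remains open to bound the degrees, to find the exact number of dual variables between $n$ and $n+5$, and to describe the functions that have concave couplings when sign constraints on $y$ are allowed.

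## Appendix A Two algebraic lemmas

The first lemma is a stratification in which each piece has global regular equations.

**Lemma A.1.** *Let $S^0,S,r,\ell$ be as in Theorem 4.1. Then $S$ is a finite disjoint union of sets $\{g=0,\ e_1>0,\dots,e_l>0\}$, with a polynomial map $g$ and polynomials $e_i$, each contained in $S^0$ or disjoint from it. On each of them, $\nabla g$ has full row rank, the restriction of $r$ is continuous, and the restriction of $\ell$ has constant rank.*

*Proof.* We decompose $S\cap V$ for every algebraic set $V$ by Noetherian induction; the case $V=\emptyset$ is trivial. Let $W$ be an irreducible component of $V$, of dimension $d$. Take $g$ from (S3) and put $\Delta:=\det(\nabla g\nabla g^T)$.

The set $W$ is also an irreducible component of $\{g=0\}$. Indeed, if $W\subset W'\subset\{g=0\}$ with $W'$ irreducible, then $\dim W'=\dim(W'\setminus\{\Delta=0\})\le d$, so $W'=W$ by (S1).

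Let $e_1,\dots,e_l$ be the following polynomials, each chosen not to vanish identically on $W$:

* the determinant $\Delta$;
* a polynomial vanishing on all irreducible components of $V$ and of $\{g=0\}$ other than $W$;
* a polynomial vanishing at the discontinuities of $r|_{S\cap W}$, which exists by (S1) and (S2);
* a minor of the stacked matrix $\binom{\nabla g}{\ell}$ whose size is the maximal rank of this matrix on $W$;
* those polynomials in fixed descriptions of $S$ and $S^0$ that do not vanish identically on $W$.

Then $V':=V\cap\{e_1\cdots e_l=0\}$ is a proper algebraic subset of $V$, and
$$V\setminus V'=\{g=0,\ e_1\cdots e_l\ne0\}\subset W.$$
Split this set according to the signs of the $e_i$. Each piece lies in $S^0$, in $S\setminus S^0$, or outside $S$. The pieces in $S$ have the stated properties, since the rank of $\ell$ on $\ker\nabla g$ equals the rank of the stacked matrix minus $N-d$. The induction hypothesis covers $S\cap V'$. ∎

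The second lemma is a version, with simple roots, of the constructions of Motzkin [12] and Pecker [15].

**Lemma A.2.** *For polynomials $e_1,\dots,e_l$ in $\xi$, there is a polynomial $E(\xi,u)$ such that $E(\xi,\cdot)$ has a simple real root if all $e_i(\xi)>0$, and no real root otherwise.*

*Proof.* Let $\lambda_i:=e_i/(1+e_i^2)\in[-\frac12,\frac12]$, and define
$$a_0:=1,\quad a_i:=\lambda_ia_{i-1}^2,\qquad f_0:=2+e_1\cdots e_l\,u,\quad f_i:=f_{i-1}^2-a_i.$$
Let $E$ be $f_l$ multiplied by a power of $\prod_i(1+e_i^2)$ that clears the denominators. Fix $\xi$ and distinguish three cases.

If some $e_i=0$, then $f_0=2$. Since $|a_i|\le1$, all $f_i\ge2$.

If no $e_i$ vanishes and some $e_k<0$, then no $a_i$ vanishes and $f_k\ge|a_k|$. Moreover, $f_{i-1}\ge|a_{i-1}|$ implies $f_i\ge(1-\lambda_i)a_{i-1}^2\ge|a_i|$. Hence $f_l>0$.

If all $e_i>0$, we claim that each $f_i$ has a root $u_i$ with $f_i'>0$ on $[u_i,\infty)$. This is clear for $f_0$. If it holds for $f_{i-1}$, choose $u_i>u_{i-1}$ with $f_{i-1}(u_i)=\sqrt{a_i}$. Then $f_i(u_i)=0$, and $f_i'=2f_{i-1}f_{i-1}'>0$ on $[u_i,\infty)$. ∎

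## Appendix B Construction of concave couplings

We prove that (b) implies (c) in Theorem 7.3.

On every irreducible algebraic set, one of the constructible level sets of $F$ is Zariski dense. So $F$ is constant there outside a proper algebraic subset. By (S1), we obtain algebraic sets
$$\emptyset=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m=\mathbb R^n$$
such that $F$ has a constant value $c_j$ on $T_j:=V_j\setminus V_{j-1}$. Let $h_j\ge0$ be a polynomial with zero set $V_j$, and put $\Omega_j:=\mathbb R^n\setminus V_j$.

Call a function *regular* on $\Omega_j$ if it is a quotient of polynomials whose denominator has no zero there. Identifying $\Omega_j$ with the closed set $\{(x,\lambda):\lambda h_j(x)=1\}$, we can use Lemma 3.1 on $\Omega_j$ and obtain a regular multiplier $M$.

We construct functions $F_j$ that equal $F$ on $V_j$ and are regular and strictly less than $F$ on $\Omega_j$. Start with $F_0:=c_0:=\min F-1$. Given $F_{j-1}$, we work on $\Omega_{j-1}$, where $\Psi:=F-F_{j-1}$ is positive and lower semicontinuous.

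The regular function $c_j-F_{j-1}$ is positive near $T_j$. By Lemma 3.1,
$$N:=c_j-F_{j-1}+M_1h_j\ge0$$
for some regular $M_1\ge1$. Near $T_j$ we have $F\ge c_j$, since $F$ is lower semicontinuous and takes finitely many values. Hence $N-\Psi\le M_1h_j$ there. As $\Psi$ is locally bounded away from zero, Lemma 3.1 gives $N-\Psi\le M_2h_j\Psi$ on $\Omega_{j-1}$ for some regular $M_2\ge1$. The regular function
$$\psi:=\frac N{1+2M_2h_j}$$
therefore equals $\Psi$ on $T_j$ and satisfies $0\le\psi<\Psi$ on $\Omega_j$. Extend $\psi$ by zero to $V_{j-1}$. Then $F_j:=F_{j-1}+\psi$ has the required properties.

Finally, write $\psi=A_j/B_j$ on $\Omega_{j-1}$. After multiplying numerator and denominator by $h_{j-1}B_j$, we may assume that $A_j,B_j\ge0$, that $B_j>0$ on $\Omega_{j-1}$, and that $A_j=0$ on $V_{j-1}$. Then
$$\psi(x)=\sup_{y_j\in\mathbb R}\big(2A_j(x)y_j-A_j(x)B_j(x)y_j^2\big)\qquad(x\in\mathbb R^n).$$
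Summing over $j$ and using $F_m=F$ gives (c). ∎
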